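# A short proof of the convergence of simulated annealing under Foster–Lyapunov criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andrieu, Breyer and Doucet gave a convergence theorem for simulated annealing on noncompact spaces under drift and minorization conditions. We derive it from two scalar inequalities and a comparison of measures, without coupling, return times or Laplace's method. The argument gives a faster rate and dispenses with the smoothness and entropy assumptions. One constant in the original drift condition has to be corrected, as we show by a counterexample.

*Keywords:* Simulated annealing; drift condition; minorization; total variation; nonhomogeneous Markov chain

AMS 2020 Subject Classification: Primary 60J05; Secondary 65C40

## 1. Introduction

Simulated annealing searches for the maxima of a function by running a Markov chain whose target is gradually sharpened. On an unbounded space the transitions can usually be minorized only locally. Andrieu, Breyer and Doucet [1, Theorem 1] dealt with this difficulty by means of a Foster–Lyapunov drift condition. The purpose of this paper is to give a short, self-contained proof of their theorem.

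The proof in [1] adapts the coupling of Rosenthal [9] and estimates exponential moments of successive return times. It controls the motion of the target through a theorem of Haario and Saksman [4] and Laplace's method [6]. Douc, Moulines and Rosenthal [3] replace the return times by a supermartingale, for one-step minorizations, but retain the coupling and Laplace's method.

For homogeneous chains, Hairer and Mattingly [5] avoid return times by contracting a weighted norm, a method which also applies to inhomogeneous kernels (see, for example, [11]). Cañizo and Mischler [2, Section 3] shorten it further, and their work is the closest to ours. These arguments treat small and large values of the drift function separately. Applied to blocks of transitions, they need a minorization up to about twice the level used below.

Let $\pi$ be a bounded probability density with respect to a $\sigma$-finite measure $\mathrm dx$ on a measurable space $\mathcal X$. Writing $\|\pi\|_\infty$ for its essential supremum, define for $\gamma\ge1$

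$$\widehat\pi:=\frac{\pi}{\|\pi\|_\infty},\qquad Z(\gamma):=\int_{\mathcal X}\widehat\pi(x)^\gamma\,\mathrm dx\in(0,\infty),\qquad \overline\pi^{\gamma}:=\frac{\widehat\pi^\gamma}{Z(\gamma)}.$$

Densities are identified with the corresponding measures, and $\|\sigma\|:=\sup_A|\sigma(A)|$. The annealing chain moves from $X^{(i)}$ to $X^{(i+1)}$ according to a kernel $P_i$. We put $P_{m,n}:=P_m\cdots P_{n-1}$, with $P_{m,m}$ the identity. From some index $i_0\ge1$ onwards, the kernels and the inverse temperatures $\gamma_i$ satisfy

$$2\le\gamma_i\le\gamma_{i+1},\qquad \overline\pi^{\gamma_i}P_i=\overline\pi^{\gamma_i}.\tag{1}$$

The lower bound is automatic when $\gamma_i\to\infty$. We make two assumptions on the kernels.

**Assumption 1.** (Drift condition.) *There are a measurable function $V:\mathcal X\to[1,\infty)$ and constants $\lambda\in[0,1)$, $b>0$ and $d>b/(1-\lambda)-1$ such that, with $C:=\{V\le d\}$, every kernel $P_i$ satisfies*
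$$P_iV\le\lambda V+b\mathbf 1_C.$$

Set $\lambda_*:=\lambda+b/(1+d)<1$. If exactly one of $x,y$ lies in $C$, then $V(x)+V(y)\ge1+d$. Hence, for all $x,y$,

$$P_iV(x)+P_iV(y)\le\lambda_*\bigl(V(x)+V(y)\bigr)+2b\,\mathbf 1_C(x)\mathbf 1_C(y).\tag{2}$$

This step is standard; see [9], [8] and [3, Proposition 4].

The condition printed in [1] is $d\ge b/(2(1-\lambda))-1$, with $\lambda+b/(2(1+d))$ in place of $\lambda_*$. That condition does not imply (2), and **the theorem is false under it** (Subsection 3.1). We have therefore adopted the threshold of [3, condition (S)]. Our proof uses only (2), for some $\lambda_*\in[0,1)$ and $b>0$. This is the inequality [1, (4)] on which the original proof rests, so we cover every chain to which that proof applies.

**Assumption 2.** (Minorization condition.) *There are an integer $k_0\ge1$, a nonincreasing sequence $\varepsilon_i\in(0,1]$ and probability measures $\mu_i$ such that*
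$$P_{i,i+k_0}(x,\cdot)\ge\varepsilon_i\mu_i\qquad\text{for all }x\in C,\ i\ge1.$$

Assumptions 3 and 4 of [1], which require nondegenerate maxima and finite entropy, will not be needed.

We keep from [1] the division of the error into an estimation error and an approximation bias. For the former, we follow [2] in tracking two norms of a signed measure through its Jordan decomposition, and [5] in adding them with a weight proportional to the minorization constant. Our simplification is to express the effects of both assumptions through a single number, which a moving sum then cancels. One computation thus covers all $k_0$ and varying $\varepsilon_i$, with no division into cases or blocks. For the bias, we use the fact that $\widehat\pi^\gamma$ decreases pointwise in $\gamma$.

The paper is organized as follows. The two errors are bounded in Subsections 2.1 and 2.2, and the theorem is stated and proved in Subsection 2.3. Section 3 gives the counterexample and shows that the correction is harmless for the random walk Metropolis algorithm.

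## 2. Convergence under drift and minorization

Let $\nu_n$ be the law of $X^{(n)}$. For $i_0\le m\le n$,

$$\|\nu_n-\overline\pi^{\gamma_n}\|\le\|(\nu_m-\overline\pi^{\gamma_m})P_{m,n}\|+\|\overline\pi^{\gamma_m}P_{m,n}-\overline\pi^{\gamma_n}\|.\tag{3}$$

The first term on the right is the estimation error and the second is the approximation bias.

For both we use the minimality of the Jordan decomposition: if $\sigma=\eta-\eta'$ for finite positive measures $\eta,\eta'$, then $\sigma^+\le\eta$ and $\sigma^-\le\eta'$. In particular, if $\eta$ and $\eta'$ have equal mass and both dominate a positive measure $\xi$, then

$$\|\eta-\eta'\|=(\eta-\eta')^+(\mathcal X)\le\eta(\mathcal X)-\xi(\mathcal X).\tag{4}$$

### 2.1. The estimation error

**Proposition 1.** *Suppose that (2) and Assumption 2 hold, and set $\kappa:=(1-\lambda_*)/(1+bk_0)$. If $\nu,\nu'$ are probability measures which integrate $V$, then for $1\le m\le n$*

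$$\|(\nu-\nu')P_{m,n}\|\le\frac{1+bk_0}{2b}\bigl(\nu(V)+\nu'(V)\bigr)\prod_{i=m}^{n-1}(1-\kappa\varepsilon_i).$$

*Proof.* For $i\ge m$ let $\sigma_i:=(\nu-\nu')P_{m,i}$, and put

$$a_i:=\|\sigma_i\|=\sigma_i^\pm(\mathcal X),\qquad v_i:=\sigma_i^+(V)+\sigma_i^-(V),\qquad c_i:=\min\{\sigma_i^+(C),\sigma_i^-(C)\}.$$

Since $\sigma_{i+1}^\pm\le\sigma_i^\pm P_i$, we have $a_{i+1}\le a_i$ and $v_{i+1}\le\sigma_i^+(P_iV)+\sigma_i^-(P_iV)$. Integrating (2) against $\sigma_i^+(\mathrm dx)\,\sigma_i^-(\mathrm dy)$ therefore gives
$$a_iv_{i+1}\le\lambda_*a_iv_i+2b\,\sigma_i^+(C)\sigma_i^-(C).$$
As $\sigma_i^+(C)\sigma_i^-(C)\le a_ic_i$, it follows that

$$v_{i+1}\le\lambda_*v_i+2bc_i.\tag{5}$$

(If $a_i=0$, both sides of (5) vanish.) By Assumption 2, both measures $\sigma_i^\pm P_{i,i+k_0}$ dominate $\varepsilon_ic_i\mu_i$, so (4) gives

$$a_{i+k_0}\le a_i-\varepsilon_ic_i.\tag{6}$$

Now define

$$\Phi_i:=\varepsilon_iv_i+2b\,(a_i+\dots+a_{i+k_0-1}).$$

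Because $a_i$ is nonincreasing and $2a_i\le v_i$, we have $2ba_i\le\Phi_i\le(1+bk_0)v_i$. Using $\varepsilon_{i+1}\le\varepsilon_i$ and then (5) and (6), whose terms in $c_i$ cancel, we find

$$\Phi_{i+1}-\Phi_i\le\varepsilon_i(v_{i+1}-v_i)+2b(a_{i+k_0}-a_i)\le-(1-\lambda_*)\varepsilon_iv_i\le-\kappa\varepsilon_i\Phi_i.$$

Thus $2ba_n\le\Phi_n\le(1+bk_0)v_m\prod_{i=m}^{n-1}(1-\kappa\varepsilon_i)$. Finally, $v_m\le\nu(V)+\nu'(V)$. ∎

To apply this in (3) we need the usual moment bounds (compare [7, Theorem 14.3.7]).

**Lemma 1.** *Suppose that (1) and (2) hold, and set $M:=b/(1-\lambda_*)$. For $m\ge i_0$,*
$$\nu_m(V)\le\nu_0(V)+M,\qquad\overline\pi^{\gamma_m}(V)\le M.$$

*Proof.* Taking $x=y$ in (2) gives $P_iV\le\lambda_*V+b$. So any product of $l$ of the kernels maps $V$ to at most $\lambda_*^lV+M$, which proves the first bound. By invariance, for $N>0$,

$$\overline\pi^{\gamma_m}(V\wedge N)=\overline\pi^{\gamma_m}\bigl(P_m^l(V\wedge N)\bigr)\le\overline\pi^{\gamma_m}\bigl((\lambda_*^lV+M)\wedge N\bigr).$$

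Let $l\to\infty$ and then $N\to\infty$. ∎

### 2.2. The approximation bias

Bounding the bias through a ratio of normalizing constants goes back to [4, Theorem 3.2]. The following derivation needs neither a telescoping sum nor derivatives of $Z$.

**Proposition 2.** *Suppose that (1) holds, and set $H:=\log(Z(1)/Z(2))$. For $i_0\le m\le n$,*

$$\|\overline\pi^{\gamma_m}P_{m,n}-\overline\pi^{\gamma_n}\|\le1-\frac{Z(\gamma_n)}{Z(\gamma_m)}\le H(\gamma_n-\gamma_m).$$

*Proof.* Since $\widehat\pi\le1$ almost everywhere, $\widehat\pi^{\gamma_i}P_i=\widehat\pi^{\gamma_i}\ge\widehat\pi^{\gamma_{i+1}}$ as measures. By induction, $\widehat\pi^{\gamma_m}P_{m,n}\ge\widehat\pi^{\gamma_n}$. Hence both $\overline\pi^{\gamma_m}P_{m,n}$ and $\overline\pi^{\gamma_n}$ dominate $z\,\overline\pi^{\gamma_n}$, where $z:=Z(\gamma_n)/Z(\gamma_m)\le1$. The first inequality now follows from (4).

By Hölder's inequality $\log Z$ is convex, so its slope over $[\gamma_m,\gamma_n]$ is at least its slope $-H$ over $[1,2]$. Therefore $1-z\le-\log z\le H(\gamma_n-\gamma_m)$. ∎

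### 2.3. The convergence theorem

The minorization constants and the cooling schedule of [1] are

$$\varepsilon_i=\varepsilon\,\alpha^{\gamma_i+\dots+\gamma_{i+k_0-1}},\qquad\gamma_i=\frac{\log(i+\varrho-k_0+1)}{-k_0(1+\zeta)\log\alpha},\tag{7}$$

where $\alpha\in(0,1)$ and $\varepsilon,\varrho,\zeta>0$.

**Theorem 1.** *Suppose that (1), Assumption 1 (or just (2)) and Assumption 2 hold, that (7) holds for all large $i$, and that $\mathrm E[V(X^{(0)})]<\infty$. Then, as $n\to\infty$,*

$$\|\mathrm P(X^{(n)}\in\cdot)-\overline\pi^{\gamma_n}\|=O\bigl(n^{-\zeta/(1+\zeta)}\log n\bigr),\tag{8}$$

*and in particular this distance tends to zero.*

*Moreover, let $\zeta\in(0,1)$, let $A,B,r,k$ be any positive constants, and put $j_n:=\lfloor rn^{1-\zeta/2}\rfloor$ and $m_n:=\lfloor n-n^{1-\zeta/2}\rfloor$. For all sufficiently large $n$,*

$$\|\mathrm P(X^{(n)}\in\cdot)-\overline\pi^{\gamma_n}\|\le\prod_{l=1}^{j_n}(1-\varepsilon_{n-lk_0})+\lambda_*^{n-k_0+1}A^{j_n-1}B+k\log\left[\frac{\log(n+\varrho-k_0+1)}{\log(m_n+\varrho-k_0+1)}\right].\tag{9}$$

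Inequality (9) is the asymptotic bound [1, (6)], in which $k$ is the dimension and $A,B,r$ are specified in terms of the drift. We prove that its last term alone is an upper bound. It therefore also holds with the value of $\lambda_*$ printed in [1].

*Proof.* Put $K:=(1+bk_0)(\nu_0(V)+2M)/(2b)$. Inserting Propositions 1 and 2 and Lemma 1 into (3), and using $\varepsilon_i\ge\varepsilon_n$ for $i\le n$, we obtain

$$\|\nu_n-\overline\pi^{\gamma_n}\|\le K\mathrm e^{-\kappa\varepsilon_n(n-m)}+H(\gamma_n-\gamma_m),\qquad i_0\le m\le n.\tag{10}$$

For large $n$, (7) gives $\varepsilon_n\ge\varepsilon\alpha^{k_0\gamma_{n+k_0-1}}=\varepsilon(n+\varrho)^{-1/(1+\zeta)}$. Choose $m$ so that

$$n-m=\left\lceil\frac{\log n}{\kappa\varepsilon_n}\right\rceil=O\bigl(n^{1/(1+\zeta)}\log n\bigr)=o(n).$$

The first term in (10) is then at most $K/n$, and the second is $O((n-m)/n)$ by (7). This proves (8).

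Next write $s:=\varrho-k_0+1$. Two applications of $\log(u/w)\ge(u-w)/u$ give, for large $n$,

$$\log\left[\frac{\log(n+s)}{\log(m_n+s)}\right]\ge\frac{n-m_n}{(n+s)\log(n+s)}\sim\frac{n^{-\zeta/2}}{\log n}.$$

If $\zeta<1$, then $\zeta/(1+\zeta)>\zeta/2$, so the bound (8) is of smaller order than the last term of (9). The other two terms are nonnegative, and (9) follows. ∎

**Remark 1.** The estimate (10) has explicit constants and does not depend on (7). Algebraic rates like (8) were obtained for bounded objective functions in [10, Appendix A].

**Remark 2.** The consequence for optimization drawn in [1] also follows directly. For $0<t<u<1$ we have $\pi(\widehat\pi>u)>0$ and

$$\overline\pi^\gamma(\widehat\pi<t)=\frac{\pi\bigl(\widehat\pi^{\gamma-1}\mathbf 1_{\{\widehat\pi<t\}}\bigr)}{\pi(\widehat\pi^{\gamma-1})}\le\frac{(t/u)^{\gamma-1}}{\pi(\widehat\pi>u)}\longrightarrow0\qquad(\gamma\to\infty).$$

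By (8), $\mathrm P(\widehat\pi(X^{(n)})\ge t)\to1$ for every $t<1$.

## 3. Examples

The two examples below concern the threshold for $d$ in Assumption 1. Neither is used in the proof of Theorem 1.

### 3.1. On the size of $d$

We adapt the periodic two-state chain of [5, Remark 3.3] to annealing.

**Example 1.** Let $\pi$ be the standard normal density on $\mathbb R$. It has finite entropy and a unique, nondegenerate maximum. Take (7) with $k_0=1$, $\varepsilon=1$, $\varrho=2$ and any $\alpha,\zeta\in(0,1)$. Put $C:=[0,\infty)$. Let $P_i(x,\cdot)$ be $\overline\pi^{\gamma_i}$ conditioned on whichever of $C$ and $C^{\mathrm c}$ does not contain $x$.

Both half-lines have mass $\frac12$, so $P_i$ preserves $\overline\pi^{\gamma_i}$. Assumption 2 holds because $P_i(x,\cdot)$ has the same density for all $x\in C$. Let $V=1$ on $C$ and $V=3$ on $C^{\mathrm c}$. Then

$$P_iV=\tfrac13V+\tfrac83\mathbf 1_C,\qquad C=\{V\le d\}\quad\text{for every }d\in[1,3).$$

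Here $b/(1-\lambda)=4$, so the condition printed in [1] reads $d\ge1$. With $d=2$, say, all the hypotheses of [1, Theorem 1] are met. Yet if $X^{(0)}=0$, the law of $X^{(n)}$ is carried by a single half-line, and

$$\|\mathrm P(X^{(n)}\in\cdot)-\overline\pi^{\gamma_n}\|\ge\tfrac12\qquad\text{for all }n.$$

For these values of $\lambda$ and $b$, Assumption 1 asks for $d>3$, while the example allows every $d\in[1,3)$. Hence the threshold $b/(1-\lambda)-1$ cannot be replaced by $\theta b/(1-\lambda)-1$ for any $\theta<1$. We make no claim about the case $d=b/(1-\lambda)-1$, in which $\lambda_*=1$.

### 3.2. Metropolis annealing on $\mathbb R^k$

**Example 2.** Let $\pi$ be bounded, positive and continuous on $\mathbb R^k$. Let $P_i$ be the random walk Metropolis kernel for $\overline\pi^{\gamma_i}$, where $\gamma_i\ge1$ is nondecreasing. Assume that the symmetric increment density is at least $q_0>0$ on $\{|w|<3\delta\}$.

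Suppose that the drift inequality holds for some $d$, with a function $V$ whose sublevel sets are bounded; tail conditions for this are discussed in [1, Subsection 3.2]. Increasing $d$ preserves the inequality with the same $\lambda$ and $b$. We may therefore take $d$ as in Assumption 1, and it remains to minorize on the enlarged set $C$.

Choose $R>0$ with $C\subset\{|x|\le R\}$ and an integer $k_0\ge R/\delta$. Let $D:=\{|x|\le R+\delta\}$, and choose $\alpha\in(0,1)$ with $\alpha\le\min_D\pi/\max_D\pi$. Then

$$P_i(y,\mathrm dy')\ge q_0\alpha^{\gamma_i}\,\mathrm dy'\qquad\text{for }y,y'\in D,\ |y-y'|<3\delta.$$

Given $x\in C$, consider the open balls of radius $\delta$ centred at $(1-j/k_0)x$, for $0\le j\le k_0$. They lie in $D$, and points of consecutive balls are less than $3\delta$ apart. Keeping only the paths which visit these balls in order, we obtain

$$P_{i,i+k_0}(x,\cdot)\ge(q_0\omega)^{k_0}\,\alpha^{\gamma_i+\dots+\gamma_{i+k_0-1}}\,\mu,$$

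where $\omega$ is the volume of $\{|y|<\delta\}$ and $\mu$ is the uniform law on that ball. This is Assumption 2 with $\varepsilon_i$ of the form (7). Theorem 1 thus applies with the corresponding logarithmic schedule, and the correction changes only the constants $k_0$, $\alpha$ and $\varepsilon$.
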